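\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Emulating Ideal Caches on a Direct-Mapped Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The emulation theorem of Sen, Chatterjee and Dumir runs an algorithm with $I$
steps and $T$ block transfers on one direct-mapped cache, with block size $B$
and latency $L$, in time $O(I+(L+B)T)$. Using randomization and larger caches,
we remove the term $BT$ and extend the theorem to $k$ levels. We keep their
assumptions on the hierarchy, including tall caches, and assume that the
latencies $L_i$ at least double from level to level. A program that takes $I$
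steps, has $T_i$ misses in an ideal cache at level $i$, and touches enough
data to fill the largest ideal cache can then be run in expected time
$O(k(I+\sum_i L_iT_i))$ on direct-mapped caches that are $O(k^2)$ times larger.
For online emulators that treat words as indivisible, both factors are optimal
in the worst case over such hierarchies. If such an emulator is
cache-oblivious and has constant overhead in references and misses for all
block sizes up to $B$, it needs caches that are $B^{\Omega(1)}$ times larger.
\end{abstract}

\section{Introduction}

Most of the theory of memory-efficient algorithms is developed for a fast
memory in which any block may occupy any frame. This is so in the I/O
model~\cite{AV} and in the ideal-cache model~\cite{FLPR}. Hardware is less
accommodating. A direct-mapped cache gives each block one possible frame, and
two blocks that need the same frame evict each other however much of the cache
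is idle. One would like to dispose of these conflict misses by a general
transformation, rather than for each algorithm in turn.

Sen, Chatterjee and Dumir~\cite{SCD} gave such a transformation for a single
cache of capacity $M$, block size $B$ and miss latency $L$. Their Emulation
Theorem copies each block that the algorithm fetches into a contiguous buffer.
An algorithm with $I$ processing steps and $T$ transfers then runs in time
\[
O(I+(L+B)\,T),
\]
compared with $I+LT$ on an ideal cache. The theorem leaves two gaps. First,
the term $BT$ can dominate when an algorithm uses a small part of each block,
as searching and pointer chasing do. For instance, if $L=\sqrt B$ and $I=LT$,
the loss is a factor of $\sqrt B$. Second, the theorem covers one level only.
For several levels, \cite{SCD} treats matrix transposition and sorting, and
observes that its method needs a regularity in the transfers that a general
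algorithm may lack. The gaps are related, since copying a large block for the
benefit of an outer cache causes many misses in the inner caches.

In this paper we close both gaps. We work with $k$ tall caches whose latencies
$L_i$ at least double from level to level, and with programs that touch enough
data to fill the largest cache. Section~\ref{sec:model} has the exact
assumptions. Let $T_i$ be the number of misses of an ideal cache at level $i$,
and let $W=I+\sum_iL_iT_i$.

In the first part of the paper we give a randomized emulation with expected
time $O(kW)$ on direct-mapped caches that are $O(k^2)$ times larger than the
ideal ones. For one level with $M\ge B^2$, the time is $O(I+LT)$ and the cache
is larger by a constant factor. The emulator does not move whole blocks. It
keeps $2k+1$ randomly placed copies of the memory and serves a reference from
a majority of them. Each level may forbid one copy of each block. This is
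enough to settle almost all conflicts, and it always leaves a majority.

In the second part we show that these factors are forced, in the worst case
over hierarchies, on every online emulator that treats words as indivisible.
The slowdown is $\Omega(k)$ even if the caches are enlarged by an arbitrary
function of $k$. The enlargement is $\Omega(k^2)$ even if the slowdown may be
an arbitrary function of $k$. Data must be replicated as well. The proof also
shows that no cache-oblivious emulator of this kind has both constant overhead
and constant enlargement.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model}
defines the model and proves the emulation theorem. Section~\ref{sec:lower}
proves the lower bounds, and Section~\ref{sec:concl} concludes. Two
probability estimates are proved in Appendix~\ref{app}.

\section{Related work}\label{sec:related}

The closest result is the theorem of~\cite{SCD} stated above. It is
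deterministic, needs no tall cache, does not enlarge the cache, and uses only
$O(M)$ extra words. Ours gives up these four features. Theorem~\ref{thm:lower}
shows that, for online emulators with indivisible words, the last two cannot
be kept once the term $BT$ is removed. Frigo et al.~\cite{FLPR} implement an
LRU cache in software by hashing, which also moves entire blocks. Mehlhorn and
Sanders~\cite{MS} avoid copying by choosing random starting addresses, for
algorithms that scan several sequences. Bilardi and Peserico~\cite{BP} study
memory managers that are portable across hierarchies, in a model without
blocks or conflicts.

Another line of work varies the cache itself. Seznec's skewed
caches~\cite{Sez} give each block several hashed positions. Bender et
al.~\cite{BDFT} show that hashed set-associative LRU, with a slightly larger
cache, matches fully associative LRU on polynomially long sequences when the
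associativity is superlogarithmic, and fails to do so when it is
sublogarithmic. Eviction policies for caches with few positions per block are
studied in~\cite{Heat}. These results count misses at one level. In our
setting the hardware is fixed, all levels must be served together, and the
emulator pays for its own instructions and tables. We know of no earlier
general emulation with slowdown depending only on $k$, and of no earlier lower
bound for this problem.

Our construction uses several known ideas. Timestamped majorities are due to
Thomas~\cite{Tho}, and Upfal and Wigderson~\cite{UW} used them to avoid
contention in PRAM simulation. Hashed copies were analyzed in that setting by
Karp, Luby and Meyer auf der Heide~\cite{KLM} and by Dietzfelbinger and Meyer
auf der Heide~\cite{DM}. Settling collisions along the tree components of a
sparse random graph is familiar from \cite{KLM} and from cuckoo
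hashing~\cite{PR}. Keeping the exceptions in a stash comes from~\cite{KMW}. We
also use page coloring~\cite{KH} and the phase argument of competitive
paging~\cite{ST,KMRS}. The repeated squaring in our lower bound resembles that
of Azar et al.~\cite{ABKU}.

\section{The cache model and the emulation}\label{sec:model}

The processor is a word RAM with a constant number of registers and a source
of random words. A word can hold an address or a step count, and memory is
initially zero. Level $i\in\{1,\dots,k\}$ has capacity $M_i$, block size
$B_i$, $m_i=M_i/B_i$ frames, and latency $L_i$. Blocks are aligned. We put
$B_0=L_0=1$ and assume the following.
\begin{quote}
A1. All $M_i$ and $B_i$ are powers of two.\\
A2. $2B_i\le B_{i+1}$ and $m_i\le m_{i+1}$ for $1\le i<k$.\\
A3. $B_k\le m_1$ (tall caches).\\
A4. $L_i\ge 2L_{i-1}$ for $1\le i\le k$.
\end{quote}
Assumptions A1--A3 are made in the multi-level model of~\cite{SCD}. We add A4.

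Consider a program that takes $I$ steps, each making at most one memory
reference. Let $T_i$ be the least number of fetches with which an initially
empty, fully associative cache of $m_i$ frames of size $B_i$ can serve these
references. The \emph{ideal time} is
\[
W=I+\sum_{i=1}^k L_iT_i .
\]
As in the ideal-cache model, a transfer does not change the address of a word.
An I/O algorithm that uses transfers to relocate or duplicate data must
therefore count the words so moved in $I$.

For a power of two $c$, let $\mathfrak C_c$ be the hierarchy in which level $i$
is direct-mapped with capacity $cM_i$. Address $z$ belongs to set
$\lfloor (z\bmod cM_i)/B_i\rfloor$ of that level. A reference costs $L_{i-1}$
if $i$ is the first level that holds the word, where main memory is level
$k+1$. Afterwards the word is in every level. The hierarchy is inclusive: when
a block is evicted, its sub-blocks leave the lower levels. We use only the
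following consequence of these rules.
\begin{quote}
\textbf{Hit rule.} Suppose $z$ has been referenced, and since then, for each
$j\ge i$, no other $B_j$-block in the level-$j$ set of $z$ has been referenced.
Then a reference to the $B_i$-block of $z$ costs at most $L_{i-1}$.
\end{quote}

\begin{theorem}[Multi-level Emulation Theorem]\label{thm:upper}
Assume A1--A4. There is a randomized online emulator, running on
$\mathfrak C_c$ with $c=O(k^2)$, that executes any program touching at least
$M_k$ distinct words in expected time $O(kW)$. If the program's addresses lie
in $[0,N)$, the expected memory requirement is $O(kN+k^2M_k\log 2M_k)$ words.
\end{theorem}

\begin{corollary}
Let $M\ge B^2$ be powers of two and $L\ge2$. A program that touches at least
$M$ words, takes $I$ steps and has $T$ misses in an ideal cache of capacity $M$
can be run in expected time $O(I+LT)$ on a direct-mapped cache of capacity
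$O(M)$.
\end{corollary}

The rest of this section proves the theorem. We fix the program's input and
its own random choices, so that its reference sequence is fixed.

\subsection{Placing the copies}

Let $d=2k+1$. Choose powers of two $\chi=\Theta(k)$ and $\sigma=\Theta(k)$ with
$\chi\ge 2d+k+1$ and $\sigma\ge4d$, and let $c=\chi\sigma$. The constant in
$\sigma$ is taken large enough for the tables described below. We call a
$B_k$-block a \emph{page}.

Physical page $p\chi+a$, where $0\le a<\chi$, is regarded as page $p$ of
\emph{color} $a$. Since $B_k$ divides $\sigma M_i$, different colors never
share a set at any level. Each color is thus a separate address space with a
private hierarchy of capacities $\sigma M_i$. We use $d$ colors for the copies
of the program's memory, $d$ for their timestamps, one for the tables of each
level, and one for a page table.

When the program first touches a page $P$, we draw independent uniform
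integers $h_t(P)\in[0,\sigma M_k)$ for $t=1,\dots,d$. Copy $t$ of the word at
offset $o$ of $P$ is placed at address
\[
n\,\sigma M_k+(h_t(P)\oplus o)
\]
in the color of copy $t$. Here $\oplus$ is bitwise exclusive or, and $n$ is the
number of earlier pages with the same value of $\lfloor h_t/B_k\rfloor$. The
timestamp has the same address in its own color. This map is injective and
takes $B_i$-blocks to $B_i$-blocks for every $i$. The page table records the
$d$ pairs $(n,h_t(P))$ of each page, and the $d\sigma m_k$ counters that supply
the values $n$.

Let $g_t(P)=\lfloor (h_t(P)\bmod\sigma M_i)/B_i\rfloor$, where the level $i$
will be clear from the context. It is uniform in $[0,\sigma m_i)$. Copy $t$ of
the $B_i$-block containing offset $o$ of $P$ falls in the level-$i$ set
\begin{equation}\label{eq:slot}
g_t(P)\oplus\lfloor o/B_i\rfloor
\end{equation}
of its color. The pair consisting of $t$ and this set is the \emph{$t$-slot} of
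the block, and $t$ is the \emph{index} of the slot. Distinct blocks of one page
never share a slot.

\subsection{Choosing a majority}

Level $i$ keeps a \emph{directory} $\D_i$ with entries for at most $2m_i$ of
the program's $B_i$-blocks. For $i<k$, the block enclosing a member of $\D_i$,
its \emph{parent}, will always be in $\D_{i+1}$. The \emph{chain} of an entry
consists of the entry and its ancestors. A directory grows one entry at a time
and is occasionally emptied.

The \emph{conflict graph} of level $i$ is the bipartite graph that joins each
block of $\D_i$ to its $d$ slots. A component is \emph{good} if it is a tree
and its blocks lie in distinct pages. The blocks of all other components are
\emph{flagged}. Adding blocks cannot remove a flag.

Each entry may \emph{veto} one copy. The \emph{quorum} of an entry $u$ is the
set of copies vetoed by no entry in its chain. It has at least $k+1$ members,
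so any two quorums meet. Let $\beta(u)$ be the highest level of a flagged entry
in the chain of $u$, or $0$ if there is none. An entry stores the placement of
its page, the vetoes and flags of its whole chain, and pointers to its parent,
first child and next sibling. This takes $O(k)$ words.

When a block $v$ is added to $\D_i$, we perform an \emph{arrival}. Let $K(v)$
be the set of blocks, including $v$, that can be reached from $v$ without
visiting a previously flagged block.
\begin{itemize}
\item If the component of $v$ is good, its set of blocks is $K(v)$. We root the
component at $v$. The root vetoes nothing, and every other block vetoes the
index of its parent slot in this tree.
\item Otherwise we flag all blocks of $K(v)$.
\end{itemize}
In both cases we \emph{refresh} the entries of $K(v)$ and all their descendants
in lower directories, by recording in them the new level-$i$ veto and flag.
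Every slot of a rooted tree has one parent block. Hence
\begin{equation}\label{eq:owner}
\text{in a good component, all but one of the blocks sharing a $t$-slot veto $t$.}
\end{equation}

\begin{lemma}\label{lem:graph}
Fix the set of blocks in $\D_i$ and a member $v$.
\begin{enumerate}
\item[(a)] If $v$ is the latest arrival, then $\Pr[u\in K(v)]\le 1/(2m_i)$ for
each member $u\ne v$.
\item[(b)] The probability that $v$ is flagged is at most $3B_k/M_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{Serving a reference}

To \emph{write through} an entry $u$, we store the value, with a timestamp
larger than all earlier ones, in every copy in the quorum of $u$. To
\emph{read through} $u$, we inspect these copies and take a value of greatest
timestamp. Since quorums meet, this is the last value written to the copies. An
\emph{access} to a copy is the pair of references to the value and its
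timestamp.

A flagged block may be referenced arbitrarily often, so it needs separate
treatment. Level $i$ has a \emph{stash} $H_i$, which is a dictionary of
individual words and their values. A word enters the stashes only after the
program asks for it. Figure~\ref{fig} gives the procedure.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\linewidth}
\begin{enumerate}
\item Search $\D_1,\D_2,\dots$ for the block of $x$, stopping at the first
success. Let $e$ be the number of failed searches.
\item If one of $\D_1,\dots,\D_e$ is full, let $j$ be the highest such level;
we say that level $j$ \emph{overflows}. Do the following for $h=1,\dots,j$ in
turn. For each word of $H_h$, with entry $u$ in $\D_h$, store its value in
$H_{h+1}$ if $\beta(u)>h$, and write it through $u$ otherwise. Then empty
$H_h$ and $\D_h$.
\item For $i=e,\dots,1$, create the entry for the $B_i$-block of $x$ from its
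parent (from the page table if $i=k$), and perform an arrival.
\item Let $u$ be the entry of $x$ in $\D_1$. If $\beta(u)=0$, read or write $x$
through $u$. Otherwise search $H_1,\dots,H_{\beta(u)}$ until $x$ is found, and
read $x$ through $u$ if it is not. Insert $x$ into every stash in which the
search failed. Carry out the program's read or write in $H_1$.
\end{enumerate}
\end{minipage}}
\caption{Emulating a reference to the word $x$.}\label{fig}
\end{figure}

\begin{lemma}\label{lem:correct}
The following hold throughout the emulation.
\begin{enumerate}
\item[(a)] The set of blocks in each directory depends only on the reference
sequence, and every entry below level $k$ has its parent.
\item[(b)] If $y\in H_h$, then the block of $y$ has an entry $u$ in $\D_h$, and
$\beta(u)\ge h$.
\item[(c)] The current value of $y$ is in the lowest stash containing $y$. If
there is none, it is the last value written to the copies of $y$ (initially
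zero).
\end{enumerate}
In particular every read returns the correct value.
\end{lemma}
\begin{proof}
No random choice affects which blocks are added or removed. Entries are
created from the top down and removed from the bottom up. This gives (a).

Statement (b) is true when $y$ is inserted. It remains true because $H_h$ is
emptied before any directory of level $h$ or higher.

By (b), step 4 searches far enough to find the lowest stash containing $x$, and
it bypasses the stashes only if none contains $x$. In step 2, the stashes below
$H_h$ are empty when $H_h$ is processed. Each value either moves to $H_{h+1}$,
which becomes its lowest stash, or is written to the copies. In the latter case
$\beta(u)=h$, so by (b) no higher stash contains the word. This gives (c).
\end{proof}

\subsection{The cost of the emulation}

We first consider the tables. At level $i$ we keep dictionaries for the
directory, for the occupied slots with their lists of blocks, for the marks
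made during a graph search, and for the stash. Each uses chaining with an
independently chosen universal hash function~\cite{CW}, so an operation takes
$O(1)$ expected steps. Each also keeps a list of its keys, so that emptying it
takes time proportional to its contents. The stash has at most $2M_i$ keys by
Lemma~\ref{lem:correct}(b). The tables of level $i$ therefore occupy
$O(km_i+M_i)\le\sigma M_i$ words at the start of their color. We scan them once
before the emulation begins. They have no conflicts at levels $i$ and above, so
by the hit rule
\begin{equation}\label{eq:table}
\text{every later reference to a table of level $i$ costs at most $L_{i-1}$.}
\end{equation}

Next we consider the copies. A pair $(u,t)$ of an entry and a copy becomes
\emph{cold} when $u$ is created or refreshed. It stops being cold after the
next access to copy $t$ of a word in $u$.

\begin{lemma}\label{lem:access}
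Consider an access to copy $t$ of $x$ through an entry $u$. For $i>\beta(u)$
let $u_i$ be the entry of $x$ in $\D_i$. The access costs at most $2L_{\beta(u)}$
plus $2L_i$ for each $i>\beta(u)$ such that $(u_i,t)$ is cold.
\end{lemma}
\begin{proof}
The level of $u$ is $1$ or $\beta(u)$. So the entries $u_i$ lie in its chain,
are not flagged, and do not veto $t$. Let $i-1$ be the largest of $\beta(u)$
and the levels of the cold pairs. It suffices to show that each of the two
references costs at most $L_{i-1}$. This is clear if $i-1=k$.

Otherwise $(u_i,t)$ is not cold, so copy $t$ of a word in $u_i$ was accessed at
some time $\tau$ after $u_i$ was last created or refreshed. Fix $j\ge i$. The
entry $u_j$ has been in $\D_j$ since $\tau$. No arrival has joined its component
since then, for that would have refreshed $u_i$. Thus the component and its
vetoes have not changed. By \eqref{eq:owner}, all other blocks in the $t$-slot
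of $u_j$ have vetoed $t$ throughout this period. While $\D_j$ is nonempty,
every access goes through an entry of level at most $j$ and so respects the
vetoes of level $j$. Hence no other block in this level-$j$ set has been
referenced since $\tau$, in either the value color or the timestamp color. The
hit rule now applies.
\end{proof}

Let $F_i$ be the number of entries created at level $i$. Let $G_i$ be $F_i$
plus the number of times an entry of level $i$ is refreshed by the arrival of
another block. Let $J_i$ be the number of insertions into $H_i$.

\begin{lemma}\label{lem:count}
$\sum_iL_i\,\E[G_i+J_i]=O(\sum_iL_iT_i)$.
\end{lemma}
\begin{proof}
When level $j$ overflows, $2m_j$ distinct $B_j$-blocks have been referenced
since $\D_j$ was last empty. The ideal cache makes at least $m_j$ fetches in
that interval. These intervals are disjoint, so level $j$ overflows at most
$T_j/m_j$ times. The directory $\D_i$ is emptied only by an overflow at a level
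$j\ge i$, and it then has at most $2m_i\le2m_j$ entries. At the end of the run
it has at most $T_i$ entries. So $F_i\le3\sum_{j\ge i}T_j$, and A4 gives
\[
\sum_iL_iF_i\le6\sum_iL_iT_i .
\]

By Lemma~\ref{lem:correct}(a), Lemma~\ref{lem:graph} applies at any given point
of the reference sequence. Consider an arrival $v$ at level $j\ge i$. At that
moment $v$ has no descendants. Each other entry of $\D_i$ is refreshed only if
the level-$j$ entry of its chain lies in $K(v)$. The expected number refreshed
is at most $2m_i/(2m_j)\le1$. Hence $\E G_i\le F_i+\sum_{j\ge i}F_j$, and A4
gives $\sum_iL_i\E G_i\le3\sum_iL_iF_i$.

During the life of an entry $u$ of level $i$, each of its $B_i$ words is
inserted into $H_i$ at most once. None is inserted unless the chain of $u$
contains a flag at the end of that life. Since $M_{j+1}\ge2M_j$, this has
probability at most $\sum_{j\ge i}3B_k/M_j\le6B_k/M_i$. By A2 and A3,
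\[
\E J_i\le F_i\,B_i\cdot\frac{6B_k}{M_i}=6F_i\,\frac{B_k}{m_i}\le6F_i .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We charge expected cost $O(k)$ to each program step, and $O(kL_i)$ to each
event counted by $G_i$ or $J_i$. We use \eqref{eq:table} and A4 throughout.

Step 1 costs $O(L_e)$. This is charged to the creation at level $e$, or to the
program step if $e=0$. Creating or removing an entry of level $i$ takes $O(k)$
operations on the tables of levels $i$ and $i+1$, with the page table as level
$k+1$. This costs $O(kL_i)$.

An arrival can find $K(v)$, test whether the component is good, and assign the
vetoes in $O(k|K(v)|)$ table operations. Indeed, the old members of a slot are
either all flagged or all unflagged. We look at one of them, and traverse the
list, once, only in the second case. This work and the traversal of the
descendants are charged to the entries created or refreshed.

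Each creation or refresh makes at most $d$ pairs cold. It pays for the terms in
Lemma~\ref{lem:access} that are due to these pairs, and we ignore such terms
from now on. Removing a word from $H_h$ in step 2 then costs $O(kL_h)$, which
is charged to its insertion. If the search in step 4 fails in exactly $h$
stashes, that step costs $O(kL_h)$, because the copies are accessed only when
$h=\beta(u)$. This is charged to the insertion into $H_h$, or to the program
step if $h=0$. By Lemma~\ref{lem:count}, all charges sum to $O(kW)$ in
expectation.

By A2 we have $k\le B_k$, so the tables have total size
$O(\sum_i(km_i+M_i))=O(kM_k)$. Their initial scan costs
$O(k\sum_{h=0}^kL_hM_k/B_h)$. This is $O(kW)$, because a program that touches
$M_k$ words has $I\ge M_k$ and $T_h\ge M_k/B_h$.

Finally, each of the $d\sigma m_k$ allocation counters is binomial with mean
$O(N/(\sigma M_k))$. By the Chernoff bound, their maximum has expectation
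$O(N/(\sigma M_k)+\log2M_k)$. Thus the largest address in a value or timestamp
color is $O(N+kM_k\log2M_k)$ in expectation. The page table takes
$O(kN/B_k+k^2m_k)=O(N+kM_k)$ words, and the tables of a level take $O(kM_k)$.
Multiplying by $\chi$ gives the memory bound.
\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
\item An input that already resides in memory can be replicated beforehand.
Place the emulator's memory after it, and copy each input page to its $d$
destinations through a spare page whose color differs from both source and
destination. This costs as much as $O(k)$ scans of the input, which is $O(kW)$
if the program reads all of it.
\item The emulator never consults the latencies. If they are merely
nondecreasing, we may bound them by $2^iL_i$, which satisfy A4. The slowdown is
then $O(k2^k)$, still a constant for fixed $k$.
\item The hit rule, and hence the theorem, also holds for set-associative
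caches with the same numbers of sets, under any policy that replaces a block
only on a miss in its set.
\end{itemize}
\end{remark}

\section{Lower bounds for emulation}\label{sec:lower}

We use an indivisibility assumption of the kind made in~\cite{AV}. A
\emph{black-box emulator} receives read and write requests one at a time, and
must serve each before it sees the next. Values are indivisible records. A
memory cell holds at most one record, as does each of a fixed number $g$ of
registers. A write request delivers a record in a register. A read request is
served by having the right record in a register. Records are copied between
registers and cells by loads and stores, which are memory references. All other
computation and bookkeeping is free. The emulator may be randomized, may know
the hierarchy, and may move or replicate records at any time. The emulator of
Section~\ref{sec:model} is of this kind. For a request sequence, $I$ is the
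number of requests.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$, $g\ge1$, $s\ge1$ and a power of two $c$. There is a $k$-level
hierarchy satisfying A1--A4, and for arbitrarily large $N$ there is a
distribution of request sequences touching $N$ words, with the following
property. If a black-box emulator on $\mathfrak C_c$ serves each of these
sequences in expected time at most $sW$, then
\begin{enumerate}
\item[(a)] $s\ge3(k+1)/16$;
\item[(b)] it uses at least $3(k+1)N/4$ cells in expectation;
\item[(c)] $c\ge\max\{2,\,3k^2/80\}$.
\end{enumerate}
\end{theorem}

The idea is to reveal the address of a read gradually, one level at a time.
Each stage is too short for the emulator to copy much of the data still in
question, so it must rely on copies made earlier. Conflicts make some of these
copies unavailable at each level, and one copy has to survive all $k$ levels.

It is convenient to let each of the $k$ direct-mapped caches run on its own and
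see all references. Let $Q_i$ be the number of misses of cache $i$, and define
the \emph{cost}
\[
V=(\text{number of references})+\sum_iL_iQ_i .
\]
A reference that misses in this cache $i$ also misses at levels $1,\dots,i$ of
$\mathfrak C_c$. By A4, $V$ is at most twice the running time on
$\mathfrak C_c$.

\subsection{The request sequence}

Let $\alpha\ge g$ and $0<\varepsilon\le(40c)^{-2^k}$, and let $m\ge2$ be a
power of two. Let $R$ and then $r$ be the least powers of two with
\[
R\ge4c\alpha/\varepsilon^2,\qquad r\ge4\alpha k^3R/\varepsilon .
\]
For $1\le i\le k$ put
\[
m_i=m,\qquad L_i=r^i,\qquad B_i=r^{k+1}R^{i-1},\qquad n_i=kmL_i .
\]
The block sizes do not depend on $m$, and A1--A4 hold whenever $m\ge B_k$. Let
$N$ be a multiple of $kRmB_k$.

The sequence first writes distinct records to the words $0,\dots,N-1$ in order.
We identify each word with its record. There follow $N/n_k$ independent
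\emph{episodes} of level $k$. Let $S_{k+1}$ be the whole array. An episode of
level $i$ draws a uniformly random set $S_i$ of $m$ of the $B_i$-blocks inside
the current $S_{i+1}$. If $i>1$, it then runs $r$ episodes of level $i-1$, with
fresh random choices. If $i=1$, it reads $n_1$ independent uniform words of
$S_1$. An episode of level $i$ thus has $n_i$ reads, and there are $N$ reads in
all.

An ideal cache can load $S_i$ at the start of each episode of level $i$. So
$T_i\le N/B_i+mN/n_i$. Since $L_i/B_i\le1/r$,
\begin{equation}\label{eq:W}
W\le2N+kN/r+N\le4N .
\end{equation}

Suppose that an emulator has $\E V\le\alpha N$. Choose one of the $N$ read
positions uniformly and independently, and let $x$ be the word read there. From
now on, $S_i$ is the set drawn by the level-$i$ episode that contains this
position. Let $\tau_i$ be the moment just before the first request of that
episode is revealed, and $\tau_0$ the moment just before the chosen read is
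revealed. Then $\tau_k\le\dots\le\tau_0$. We attribute each reference to the
latest request revealed. The expected cost of the level-$i$ episode is at most
$\alpha n_i$, and that of the chosen read is at most $\alpha$.

For $1\le i\le k+1$, let $\F_i$ consist of the chosen position, the emulator's
random choices, the requests before $\tau_{i-1}$, and the sets
$S_{k+1},\dots,S_i$. Given $\F_i$, the word $x$ is uniform in $S_i$. For $i>1$,
the set $S_{i-1}$ is also still uniform among its possible values in $S_i$.

Let $Z_{k+1}$ be the set of cells that hold records at time $\tau_k$. Each is
\emph{labeled} by the record it holds at that time. For $i=k,\dots,1$ let
\[
Z_i=\{z\in Z_{i+1}:\ \text{the label of $z$ lies in $S_i$, and $z$ is in cache
$i$ at time $\tau_{i-1}$}\}.
\]
The set $Z_i$ is determined by $\F_i$. Let $Y_i$ be the number of its cells
labeled $x$, and let $a_i=\E Y_i$. Then $\E[Y_i\mid\F_i]$ is $|Z_i|$ divided by
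the number of words in $S_i$. Each cell of $Z_{k+1}$ required a store, so
\begin{equation}\label{eq:a}
a_1\le\dots\le a_{k+1}=\E|Z_{k+1}|/N\le\alpha .
\end{equation}

\subsection{Counting the surviving copies}

\begin{lemma}\label{lem:survive}
$\Pr[Y_1=0]\le\varepsilon$.
\end{lemma}
\begin{proof}
We bound the probabilities of four events.
\begin{enumerate}
\item Some cache misses while the chosen read is served. A miss costs at least
$r$, so the probability is at most $\alpha/r$.
\item A register holds $x$ at time $\tau_0$. The probability is at most
$g/(mB_1)\le\alpha/r$.
\item For some $1\le j\le k$, the record $x$ is stored during
$[\tau_j,\tau_{j-1})$. The records stored in this interval are determined by
$\F_j$, and their expected number is at most $\alpha n_j$. For each $j$ the
probability is therefore at most $\alpha n_j/(mB_j)\le\alpha k/r$.
\item For some $1\le j<i\le k$, during $[\tau_j,\tau_{j-1})$ cache $i$ fetches
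a block that contains a cell labeled $x$. The fetches are determined by $\F_j$.
Their expected number is at most $\alpha n_j/L_i$, and each brings at most $B_i$
labels. For each pair $j<i$ the probability is at most
\[
\frac{\alpha n_jB_i}{L_i\,mB_j}=\alpha k\,(R/r)^{i-j}\le\alpha kR/r .
\]
\end{enumerate}
The total is at most $4\alpha k^3R/r\le\varepsilon$.

Suppose that none of the events occurs. Since event 2 fails, serving the read
requires a load of $x$. Let $z$ be the cell of the first such load after
$\tau_0$. No store of $x$ can occur between $\tau_0$ and this load, and event 3
fails, so $z$ already held $x$ at time $\tau_k$. Since event 1 fails, $z$ was in
every cache at time $\tau_0$. Since event 4 fails, $z$ was in cache $i$ at time
$\tau_{i-1}$ for every $i$. Hence $z\in Z_1$ and $Y_1\ge1$.
\end{proof}

The next lemma bounds what one cache can retain, whatever the layout. Write
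$y_+=\max\{y,0\}$, and define
\[
f(a)=c\Bigl(1-\bigl(1-\tfrac{a}{cm}\bigr)_+^m\Bigr),\qquad
\varphi(a)=\frac{4ca}{4c+a}.
\]
Both are nondecreasing and concave for $a\ge0$. Also $f\le\varphi$. To see
this, put $y=a/c$. If $y\le2$, Bernoulli's inequality gives
$f(a)/c\le1-(1-y/2)^2\le4y/(4+y)$. If $y>2$, then $f(a)/c\le1<4y/(4+y)$.

\begin{lemma}\label{lem:sample}
Let $U$ be a family of at least $Rm$ disjoint blocks of $B$ words. Let $Z$ be a
fixed set of $aB|U|$ cells, each labeled by a word of $U$. Let $S$ be a uniform
$m$-subset of $U$. Choose the contents of a direct-mapped cache with $cm$ frames
of size $B$ in any way, with knowledge of $S$. If $Z'$ is the set of cached
cells of $Z$ whose labels lie in $S$, then
\[
\frac{\E|Z'|}{mB}\le f(a)+\sqrt{ca/R}+a/R .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The right side is concave in $a$. For $a\le\alpha$, it is at most
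$f(a)+\varepsilon$. We condition on $\F_{i+1}$ and apply the lemma with
$Z=Z_{i+1}$, $S=S_i$ and the contents of cache $i$ at time $\tau_{i-1}$. By
Jensen's inequality and \eqref{eq:a},
\begin{equation}\label{eq:rec}
a_i\le f(a_{i+1})+\varepsilon\qquad(1\le i\le k).
\end{equation}

\begin{lemma}\label{lem:many}
$a_i\ge3i/4$ for $1\le i\le k+1$.
\end{lemma}
\begin{proof}
Let $q_i=\Pr[Y_i<i]$. It suffices to show that $q_i\le1/4$.

Fix $i\le k$ and condition on $\F_{i+1}$. Call a word of $S_{i+1}$ \emph{poor}
if it labels at most $i$ cells of $Z_{i+1}$. Let $\theta$ be the fraction of
poor words, so that $\E\theta=q_{i+1}$. For every poor word that labels a cell
of $Z_{i+1}$, select one such cell. Apply Lemma~\ref{lem:sample} to the selected
cells, for which $a\le\theta\le1$. The conditional probability that $x$ has a
selected cell lying in $Z_i$ is at most $\varphi(\theta)+\varepsilon$. If $x$ is
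poor and this does not happen, then $x$ has either lost a cell or had none, so
$Y_i<i$. Since $\theta-\varphi(\theta)=\theta^2/(4c+\theta)\ge\theta^2/(5c)$,
\[
q_i\ge\E[\theta^2]/(5c)-\varepsilon\ge q_{i+1}^2/(5c)-\varepsilon .
\]
Put $\varepsilon_i=10c\,(40c)^{-2^{k+1-i}}$. Then
$\varepsilon\le\varepsilon_1\le\dots\le\varepsilon_{k+1}=1/4$ and
$\varepsilon_{i+1}^2=10c\,\varepsilon_i$. Lemma~\ref{lem:survive} gives
$q_1\le\varepsilon_1$. If $q_i\le\varepsilon_i$, then
$q_{i+1}^2\le5c(\varepsilon_i+\varepsilon)\le\varepsilon_{i+1}^2$. The claim
follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\alpha=\max\{8s,g\}$,
$\varepsilon=\min\{(40c)^{-2^k},4^{-\alpha-1}\}$ and $m\ge\max\{B_k,2\alpha\}$.
By \eqref{eq:W} the expected running time is at most $4sN$, so
$\E V\le\alpha N$. By Lemma~\ref{lem:many}, $\E|Z_{k+1}|\ge3(k+1)N/4$. This is
(b). The running time is at least $|Z_{k+1}|$, which gives (a).

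For (c), inequality \eqref{eq:rec} and $f\le\varphi$ give
$1/(a_i-\varepsilon)\ge1/a_{i+1}+1/(4c)$. Since $a_i\ge3/4$, the left side is at
most $1/a_i+2\varepsilon\le1/a_i+1/(20c)$. Hence $1/a_i\ge1/a_{i+1}+1/(5c)$.
Summing from $i$ to $k$ and using Lemma~\ref{lem:many}, we get
\[
\frac4{3i}\ge\frac1{a_i}\ge\frac{k+1-i}{5c}.
\]
The choice $i=\lceil k/2\rceil$ yields $c\ge3k^2/80$.

Finally suppose $c=1$. We have $1-y\ge4^{-y}$ for $0\le y\le1/2$, so
$f(\alpha)\le1-4^{-\alpha}$. By Lemma~\ref{lem:survive} and \eqref{eq:rec},
$1-\varepsilon\le a_1\le1-4^{-\alpha}+\varepsilon$. This contradicts the choice
of $\varepsilon$.
\end{proof}

\begin{remark}
The number of frames $m$ can be arbitrarily large, so a stronger tall-cache
assumption does not avoid these bounds.
\end{remark}

\subsection{Cache-oblivious emulation}

An emulator is \emph{cache-oblivious} if it is not told the capacity or the
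block size. Its guarantees for different single caches then hold for one and
the same execution, and the preceding argument applies. Let $T(M,B)$ be the
number of misses of an ideal cache with capacity $M$ and block size $B$.

\begin{theorem}\label{thm:obl}
Let $s\ge1$ and let $c$ be a power of two. Suppose a cache-oblivious black-box
emulator with $g=O(1)$ registers has the following guarantee for all powers of
two $B\le B^*$ and $M\ge B^2$. On every sequence touching at least $M$ words, it
makes at most $sI$ references and has at most $s\,T(M,B)$ misses, in
expectation, on a direct-mapped cache of capacity $cM$ and block size $B$. Then
\[
\log B^*\le2^{O(s)}\log2c .
\]
In particular, $s=O(1)$ requires $c=(B^*)^{\Omega(1)}$, and
$c=(\log B^*)^{O(1)}$ requires $s=\Omega(\log\log B^*)$.
\end{theorem}
\begin{proof}
Use the construction with $\alpha=\max\{4s,g\}$, $k=\lceil2\alpha\rceil$,
$\varepsilon=(40c)^{-2^k}$ and $m=B_k$. If $B_k\le B^*$, the guarantee applies
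to each of the $k$ caches, and \eqref{eq:W} gives $\E V\le4sN\le\alpha N$. Then
Lemma~\ref{lem:many} gives $a_{k+1}>\alpha$, contrary to \eqref{eq:a}. Hence
$B^*<B_k\le r^{2k}$. The bound follows because $k=O(s)$ and
$\log r=O(2^k\log2c)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Replication can take the place of block copying in the emulation of an ideal
cache. It removes the dependence on the block size from the running time, and
it works at all levels together. For black-box emulators on hierarchies
satisfying A1--A4, the worst-case price is a factor $\Theta(k)$ in time,
$\Theta(k^2)$ in cache capacity and, for large $N$, $\Theta(k)$ in memory.

Our lower bound uses blocks whose size is doubly exponential in $k$, so a
smaller slowdown may be possible when there are many levels and the blocks are
small. We also leave open the exact price on set-associative caches, whether
Theorem~\ref{thm:obl} is tight, and what can be gained by encoding the data.

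\appendix
\section{Estimating the probability of conflict}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Write $m=m_i$, and let $P(u)$ be the page of block $u$. By \eqref{eq:slot},
blocks $u,u'$ in distinct pages share their $t$-slot exactly when the
difference $g_t(P(u))\oplus g_t(P(u'))$ takes one particular value. That value
is less than $B_k/B_i$. Suppose that for each $t$ we are given a forest on the
pages. Then the differences along all edges of these forests are independent
and uniform in $[0,\sigma m)$, as one sees by exposing each tree from a root.

(a) If $u\in K(v)$, there is a simple path in the conflict graph through blocks
$v=u_0,u_1,\dots,u_\ell=u$, where $u_1,\dots,u_\ell$ lay in one good component
before the arrival. The pages of $u_1,\dots,u_\ell$ are distinct, and
$P(u_0)\ne P(u_1)$. Consecutive slots on the path have different indices, so
the pairs $\{u_{j-1},u_j\}$ joined by $t$-slots form a matching. Passing from
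blocks to pages identifies at most two of its vertices, and these are not
matched to each other. The result is a forest. A given sequence of blocks and
indices with these properties therefore occurs with probability
$(\sigma m)^{-\ell}$. There are at most $(2m)^{\ell-1}d^\ell$ such sequences.
Since $\sigma\ge4d$,
\[
\Pr[u\in K(v)]\le\frac1{2m}\sum_{\ell\ge1}\Bigl(\frac{2d}\sigma\Bigr)^\ell
\le\frac1{2m}.
\]

(b) Explore the component of $v$ breadth first. To process a block $u$, go
through its slots other than the one by which it was discovered. In its
$t$-slot, examine each member $u'\ne u$ in turn. If some discovered block $u''$
has $P(u'')=P(u')$, stop. Otherwise discover $u'$, and join it to $u$ by a
search edge of index $t$. If the search never stops in this way, then every
slot of the component is processed once and every block is discovered once, in
a page of its own. The component is then good.

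Suppose the search stops, with $u,u',u'',t$ as above. We claim that $u''$ is
not connected to $u$ by search edges of index $t$; in particular $u''\ne u$.
The blocks so connected to $u$ are $u$ itself and the members of this slot
examined before $u'$. Each differs from $u'$ and shares a slot with it, so none
lies in the page of $u'$. This proves the claim. Moreover
\begin{equation}\label{eq:close}
g_t(P(u))\oplus g_t(P(u''))<B_k/B_i .
\end{equation}

Take as a witness the index $t$ and the union of the search paths from $v$ to
$u$ and to $u''$. It has $\ell\ge1$ edges, and its blocks lie in distinct
pages. By the claim, the edges of each index still form a forest on the pages
when $\{u,u''\}$ is added with index $t$. So the probability that a given
witness has all its edges present and satisfies \eqref{eq:close} is
$(\sigma m)^{-\ell}B_k/(\sigma M_i)$. There are at most $(\ell+1)^2$ choices
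for the lengths of the common part and the two branches, $(2md)^\ell$ for the
blocks and edge indices, and $d$ for $t$. The probability that $v$ is flagged
is thus at most
\[
\frac{dB_k}{\sigma M_i}\sum_{\ell\ge1}(\ell+1)^2\,2^{-\ell}
\le\frac{11}4\cdot\frac{B_k}{M_i}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Generate $S$ by drawing $u_1,\dots,u_m$ independently and uniformly from $U$,
and then adding uniformly random unused blocks to make up for repetitions. The
expected number added is at most $\binom m2/|U|\le m/R$. By symmetry, each block
is added with probability at most $m/(R|U|)$. The added blocks therefore
contribute at most $a/R$ to $\E|Z'|/(mB)$.

For a physical block $p$ and $u\in U$, let $w(p,u)$ be the number of cells of
$Z$ in $p$ with labels in $u$, divided by $B$. Then $\sum_uw(p,u)\le1$. Put
$X_p=\sum_jw(p,u_j)$, so that $\E X_p\le m/|U|\le1/R$. For a cache set $\kappa$,
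write $p\in\kappa$ if $p$ maps to it, and let
$y_\kappa=\sum_{p\in\kappa}\E X_p$. These $cm$ numbers sum to $ma$. A set holds
one physical block, so the drawn blocks contribute at most
$\sum_\kappa\max_{p\in\kappa}X_p$ to $|Z'|/B$.

Fix $\kappa$. Let $\omega_j=\max_{p\in\kappa}w(p,u_j)$ and
$\rho_p=X_p-\max_jw(p,u_j)$. Then
\[
\max_{p\in\kappa}X_p\le\max_j\omega_j+\Bigl(\sum_{p\in\kappa}\rho_p^2\Bigr)^{1/2}.
\]
The $\omega_j$ are independent, lie in $[0,1]$, and have mean at most
$y_\kappa/m$. Hence
\[
\E\max_j\omega_j\le\E\Bigl[1-\prod_j(1-\omega_j)\Bigr]\le1-(1-y_\kappa/m)_+^m .
\]
For the second term we use
\[
\rho_p^2\le X_p\rho_p\le X_p^2-\sum_jw(p,u_j)^2=\sum_{j\ne j'}w(p,u_j)\,w(p,u_{j'}).
\]
By independence, $\E\rho_p^2\le(\E X_p)^2\le\E X_p/R$. Thus
\[
\E\max_{p\in\kappa}X_p\le1-(1-y_\kappa/m)_+^m+\sqrt{y_\kappa/R}.
\]
The right side is concave in $y_\kappa$, and the average of the $y_\kappa$ is
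$a/c$. Summing over the $cm$ sets and dividing by $m$ gives at most
$f(a)+\sqrt{ca/R}$.
\end{proof}

\end{document}
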